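# Broadband Over-the-Air Aggregation With One Phase-Only IRS: A Strong Polarization Inequality on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In broadband over-the-air federated learning (FL), one configuration of an intelligent reflecting surface (IRS) must serve $K$ edge nodes on $N$ sub-channels. The aggregation error is governed by sums of reciprocal channel gains. We determine the order of the best such sum that can be guaranteed for arbitrary channels. For any nonzero complex vectors $\boldsymbol a_1,\dots,\boldsymbol a_M$ of any length, we prove that some vector $\boldsymbol\phi$ with unit-modulus entries satisfies
$$\sum_{\ell=1}^M\frac{\|\boldsymbol a_\ell\|_1^2}{|\boldsymbol a_\ell^T\boldsymbol\phi|^2}\le CM^2,$$
where $C$ is an absolute constant. The order $M^2$ is optimal, and $\boldsymbol\phi$ can be found in expected polynomial time. This carries the strong polarization inequality, recently proved on Euclidean spheres, to tori of every dimension, up to the constant. Consequently, the worst-case cost of sharing one IRS is $\Theta(K^2N)$ when all but a bounded number of nodes are aligned. It is $\Theta(KN)$ when node or weight selection gives up a fixed fraction of the total weight. The bounds contain no logarithmic factor and do not depend on the number of IRS elements.

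## I. Introduction

Over-the-air computation (AirComp) lets the nodes of an FL system transmit simultaneously, so that the channel adds their gradients [2]. Each node must invert its channel, and the weakest node, or straggler, sets the noise level for all. An IRS can strengthen weak channels [3], [4]. Zhang et al. [1] brought this approach to broadband systems and proposed weight selection as an alternative to discarding nodes.

In their formulation, one unit-modulus vector controls $M=KN$ links, and the power spent by a node is a sum of reciprocal gains. Improving most links is therefore not enough, since one deep fade can dominate the sum. The algorithm in [1] reaches a critical point of a penalized problem. This leaves open how small the optimal error is and what an efficient algorithm can guarantee. Scaling laws such as those in [5] assume a particular channel model, and wideband designs are commonly assessed by simulation [6].

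The question belongs to the theory of polarization. Ball and Frenkel conjectured that any $M$ real unit vectors $\boldsymbol v_\ell$ admit a unit vector $\boldsymbol z$ with $\sum_\ell\langle\boldsymbol v_\ell,\boldsymbol z\rangle^{-2}\le M^2$. The planar case is proved in [7], and it corresponds to an IRS with one element. Martínez and Ortega-Moreno [8] proved the conjecture in 2026; see [9] for a weighted version and [10] for an elementary proof. The complex Euclidean case follows from Ball's complex plank theorem [11].

These results do not cover an IRS with many elements. A general point of a sphere is not a feasible configuration. Moreover, the coherent gain $\|\boldsymbol a\|_1^2$ can exceed $\|\boldsymbol a\|_2^2$ by a factor equal to the dimension. The theorems of Ball [12] and Nazarov [13] use the right norm, but they need amplitude control. The first also loses a factor $M$, and the second restricts the channels. Table I gives the comparison.

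**Table I. Bounds on $\sum_\ell\|\boldsymbol a_\ell\|^2/|\boldsymbol a_\ell^T\boldsymbol\phi|^2$.**

| Result | Feasible set | Channels | Norm | Bound |
|---|---|---|---|---|
| [8]–[11] | Euclidean sphere | Arbitrary | $\ell_2$ | $M^2$ |
| [12] | Amplitudes at most one | Arbitrary | $\ell_1$ | $M^3$ |
| [13] | Amplitudes at most one | Bessel-type condition | $\ell_1$ | $O(M^2)$ |
| [7] | Unit modulus | Two paths of equal strength | $\ell_1$ | $M^2$ |
| Theorem 1 | Unit modulus | Arbitrary | $\ell_1$ | $O(M^2)$ |

We make three contributions.

1) We prove the strong polarization inequality on the torus, with a constant independent of the dimension. The proof gives a polynomial-time algorithm and allows any fixed nonzero phase-tuning range.

2) We determine the worst-case order of the node-selection and weight-selection problems of [1], both at nearly full participation and at a fixed participation rate below one.

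3) For static channels, we give a weight-selection rule that is unbiased, meets the power constraints in every round, and has channel noise of order $N/K$.

Several tools come from earlier work. Maximizing a product of linear forms is the method of [11], [14], and Bernstein's inequality for a second derivative is used in [7]. The weights in Lemma 2 are a change of density of the kind used in Grothendieck's theorem [15]. To our knowledge, two steps are new. We conjugate a random subset of the factors in the product, and we confine the phases to random arcs so that the resulting estimate reaches the links with many paths.

Section II states the model, and Section III proves the main inequality. Sections IV and V treat selection and learning. Section VI concludes.

*Notation:* $\mathrm i$ is the imaginary unit and logarithms are natural. The letters $C,c$ denote positive constants that depend only on the tuning range $\kappa$ and may change between occurrences. Running times count real arithmetic, elementary functions, and Gaussian or sign samples at unit cost.

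## II. System Model

### A. IRS-Assisted Broadband Channel

The IRS has coefficients $\theta_x=e^{\mathrm i\vartheta_x}$, $x=1,\dots,P$, with $|\vartheta_x|\le\kappa$ for a fixed $\kappa\in(0,\pi]$. The model of [1] is the case $\kappa=\pi$. The channel of node $k$ on sub-channel $j$ is
$$h_{k,j}(\boldsymbol\theta)=\boldsymbol a_{k,j}^T(1,\theta_1,\dots,\theta_P)^T,$$
where $\boldsymbol a_{k,j}\in\mathbb C^{P+1}$ lists the direct path and the $P$ reflected paths. We assume only that $\boldsymbol a_{k,j}\ne\boldsymbol0$. A full-range IRS dedicated to this link would achieve $|h_{k,j}|=\|\boldsymbol a_{k,j}\|_1$.

### B. Model Aggregation

As in [1], node $k$ subtracts the mean entry from its gradient $\boldsymbol g_k\in\mathbb R^d$ and reports that mean separately. It divides the centered entries equally among the sub-channels. Let $\beta_{k,j}$ be their mean square on sub-channel $j$, so that
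$$\frac dN\sum_j\beta_{k,j}\le\|\boldsymbol g_k\|_2^2.\tag{1}$$
Links with $\beta_{k,j}=0$ use no power and are ignored.

The server applies a receive factor $m_j$. Node $k$ inverts its channel so that its symbols arrive with weight $q_k\in[0,1]$, subject to
$$\frac{q_k^2}{N}\sum_j\frac{\beta_{k,j}}{|m_jh_{k,j}(\boldsymbol\theta)|^2}\le1.\tag{2}$$
The mean-squared error (MSE) of the weighted average on sub-channel $j$ is $|m_j|^2/(\mathsf{SNR}\,Q^2)$, where $Q=\sum_kq_k$. Raising every $|m_j|$ to their maximum preserves (2). Hence the least feasible value of $\max_j|m_j|^2$ is $\max_kq_k^2c_k(\boldsymbol\theta)$, where
$$c_k(\boldsymbol\theta)=\frac1N\sum_j\frac{\beta_{k,j}}{|h_{k,j}(\boldsymbol\theta)|^2}.$$

For an integer $D\ge0$, the weight-selection problem of [1] is
$$\xi_{\rm w}(D)=\min\Big\{\max_kq_k^2c_k(\boldsymbol\theta):\ \boldsymbol\theta\text{ feasible},\ \boldsymbol q\in[0,1]^K,\ \sum_kq_k=K-D\Big\}.$$
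The node-selection value $\xi_{\rm n}(D)$ is defined in the same way with $\boldsymbol q\in\{0,1\}^K$. We compare both with the costs obtained when every link has its own configuration:
$$c_k^0=\frac1N\sum_j\frac{\beta_{k,j}}{\|\boldsymbol a_{k,j}\|_1^2},\qquad \xi_0=\max_kc_k^0.$$

## III. IRS Phase Shift Design

### A. Main Result

**Theorem 1.** *For each $\kappa\in(0,\pi]$ there is a constant $C_\kappa$ with the following property. For all $M,P$ and all nonzero $\boldsymbol a_1,\dots,\boldsymbol a_M\in\mathbb C^{P+1}$, there is $\boldsymbol\phi$ with $|\phi_x|=1$ and $|\arg\phi_x|\le\kappa/2$ for $x=0,\dots,P$, such that*
$$\sum_{\ell=1}^M\frac{\|\boldsymbol a_\ell\|_1^2}{|\boldsymbol a_\ell^T\boldsymbol\phi|^2}\le C_\kappa M^2.\tag{3}$$
*A randomized algorithm finds such a vector in expected time polynomial in $M$ and $P$.*

The feasible configuration $\theta_x=\phi_x/\phi_0$ has the same gains. Section IV shows that the order $M^2$ is optimal. It also shows that a single term of order $M^2$ can be unavoidable, so (3) cannot be obtained by bounding each term by $O(M)$.

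The idea of the proof is as follows. Write $h_\ell(\boldsymbol z)=\boldsymbol a_\ell^T\boldsymbol z$ and
$$b_{\ell x}=\frac{a_{\ell x}\phi_x}{h_\ell(\boldsymbol\phi)}.\tag{4}$$
The left side of (3) equals $\sum_\ell\|\boldsymbol b_\ell\|_1^2$. A maximizer of $|\prod_\ell h_\ell|$ on the torus remains a maximizer when any subset of the factors is conjugated. Bernstein's inequality then gives $\|\sum_\ell\pm\operatorname{Re}\boldsymbol b_\ell\|_1\le M$ for every choice of signs. Averaging over the signs bounds $\sum_\ell\|\operatorname{Re}\boldsymbol b_\ell\|_1^2$.

This estimate can miss a link whose path contributions are nearly collinear in $\mathbb C$. Random arcs prevent collinearity for most links with many paths. The remaining links receive higher multiplicities and are handled by a second derivative. A barrier controls the endpoints of the arcs, where Bernstein's inequality degenerates.

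### B. Preprocessing

Rescale so that $\|\boldsymbol a_\ell\|_1=1$. Put $\chi=(1-\cos(\kappa/2))/4$, which is at most $\min\{1/4,\kappa/4\}$. Given $\omega_x\in\{e^{\pm\mathrm i\kappa/4}\}$, define
$$\phi_x(\boldsymbol t)=\omega_xe^{\mathrm i\chi t_x},\qquad\boldsymbol t\in\mathbb C^{P+1}.$$
For $\boldsymbol t\in[-1,1]^{P+1}$, this vector meets the modulus and phase constraints of Theorem 1.

**Lemma 1.** *One can find $\boldsymbol\omega$ and positive integers $n_\ell$, with $n:=\sum_\ell n_\ell\le CM$, such that each $\ell$ has at least one of the following properties:*

*(a) $\sum_x|\operatorname{Re}(\gamma a_{\ell x}\phi_x(\boldsymbol t))|\ge\chi/2$ for all $\boldsymbol t\in[-1,1]^{P+1}$ and all $|\gamma|=1$;*

*(b) $n_\ell\|\boldsymbol a_\ell\|_2^2\ge1$.*

Put $p_\ell=n_\ell/n$, and write $p(S)=\sum_{\ell\in S}p_\ell$.

**Lemma 2.** *One can find $\boldsymbol X\succeq0$ with $X_{xx}\le1$, and a probability vector $\boldsymbol w$ with $w_x\ge1/(2P+2)$, such that $\sigma_\ell^2:=\boldsymbol a_\ell^T\boldsymbol X\bar{\boldsymbol a}_\ell>0$ and*
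$$\sum_\ell p_\ell\frac{|h_\ell(\boldsymbol z)|^2}{\sigma_\ell^2}\le8\|\boldsymbol z\|_w^2:=8\sum_xw_x|z_x|^2\qquad\text{for all }\boldsymbol z\in\mathbb C^{P+1}.\tag{5}$$

*Proof:* Both lemmas are proved in Appendix A. ∎

### C. Local Search

Let $\tau$ be the largest power of two not exceeding $c_0/(n^3(P+1))$. The constant $c_0\le1/8$ is fixed in Appendix C, and the constants in Propositions 1 and 2 do not depend on it. Define
$$H_\ell(\boldsymbol z)=\max\Big\{\frac{|h_\ell(\boldsymbol z)|}{\sigma_\ell},\tau\Big\},\qquad u(\boldsymbol z)=\sum_\ell p_\ell\log H_\ell(\boldsymbol z).$$
The function $u$ is subharmonic along every holomorphic curve. By (5) and concavity of the logarithm,
$$\log\tau\le u(\boldsymbol z)\le\tfrac12\log(1+8\|\boldsymbol z\|_\infty^2).\tag{6}$$
On the cube $(-1,1)^{P+1}$ we increase the potential
$$J(\boldsymbol t)=u(\boldsymbol\phi(\boldsymbol t))-B(\boldsymbol t),\qquad B(\boldsymbol t)=\sum_x\frac{w_x}{(1-t_x^2)^{24}}.$$
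The barrier $B$ is convex.

Fix $\boldsymbol t$ in the cube and write $\boldsymbol\phi=\boldsymbol\phi(\boldsymbol t)$. We use three families of test points. Appendix A shows how to make the choices (7), (9) and (10).

**T1 (contraction).** Test $\lambda\boldsymbol t$ for $0\le\lambda\le1/2$.

**T2 (deep fades).** Let $S_\eta=\{\ell:H_\ell(\boldsymbol\phi)\le\eta\}$ and $\Pi_\eta=p(S_\eta)$. For each power of two $\eta\in[\tau,1]$ with $\Pi_\eta>0$, choose $\boldsymbol v$ with
$$\|\boldsymbol v\|_\infty\le\frac{350\eta}{\sqrt{\Pi_\eta}},\qquad p\{\ell\in S_\eta:|h_\ell(\boldsymbol v)|\ge e\eta\sigma_\ell\}\ge\frac{\Pi_\eta}4.\tag{7}$$
If $\|\boldsymbol v\|_\infty\le\chi/8$, put $\delta=(8\|\boldsymbol v\|_\infty/\chi)^{1/2}\le1$. For $|\gamma|=1$, put $\zeta_x=\log(1+\gamma v_x/\phi_x)/(\mathrm i\chi)$, using the principal branch, and test
$$\boldsymbol t_\gamma(\lambda)=\Big(1-\frac{\lambda^2+\delta^2}2\Big)\boldsymbol t+\operatorname{Re}\boldsymbol\zeta+\frac\lambda\delta\operatorname{Im}\boldsymbol\zeta,\qquad-1\le\lambda\le1.\tag{8}$$
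These points lie in the cube, as verified at the start of Appendix C.

**T3 (layers).** This family is used when all $h_\ell(\boldsymbol\phi)\ne0$. With $\boldsymbol b_\ell$ as in (4), choose signs $\varepsilon_\ell^*$ such that
$$\Big\|\sum_\ell\varepsilon_\ell^*n_\ell\operatorname{Re}\boldsymbol b_\ell\Big\|_1\ge\frac W2,\qquad W:=\sum_x\Big(\sum_\ell n_\ell^2(\operatorname{Re}b_{\ell x})^2\Big)^{1/2}.\tag{9}$$
Partition the coordinates into the layers
$$E_s=\{x:s/2<1-|t_x|\le s\},\qquad s=1,\tfrac12,\tfrac14,\dots.$$
For each nonempty layer take three directions $\boldsymbol\psi$, with entries $\pm1$ on $E_s$ and zero elsewhere. The first has the signs of $-\boldsymbol t$. The second has the signs of $\sum_\ell\varepsilon_\ell^*n_\ell\operatorname{Re}\boldsymbol b_\ell$. (The sign of zero is arbitrary.) The third satisfies
$$\sum_\ell n_\ell\operatorname{Re}\big[(\boldsymbol b_\ell^T\boldsymbol\psi)^2\big]\le\sum_\ell n_\ell\sum_{x\in E_s}\operatorname{Re}\big[b_{\ell x}^2\big].\tag{10}$$
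For each direction, test $\boldsymbol t+\lambda\boldsymbol\psi$ for real $|\lambda|\le s/4$.

Call $\boldsymbol t$ *stable* if $J(\boldsymbol t')\le J(\boldsymbol t)+\tau$ at all these test points $\boldsymbol t'$. Since $J$ is continuous and tends to $-\infty$ at the boundary of the cube, it has a maximizer. Thus stable points exist.

### D. Analysis of Stable Points

**Proposition 1.** *At a stable point, $|h_\ell(\boldsymbol\phi)|>\tau\sigma_\ell$ for every $\ell$, and $B(\boldsymbol t)\le C$. Moreover, for all $\boldsymbol z$,*
$$\sum_\ell p_\ell\log\Big(1+\frac{|h_\ell(\boldsymbol z)|}{|h_\ell(\boldsymbol\phi)|}\Big)\le C\|\boldsymbol z\|_w^{1/4}.\tag{11}$$

*Proof:* See Appendix C. ∎

For a test direction $\boldsymbol\psi$ on $E_s$ and any signs $\varepsilon_\ell$, define the entire functions
$$g_\ell(\lambda)=\frac{h_\ell(\boldsymbol\phi(\boldsymbol t+\lambda\boldsymbol\psi))}{h_\ell(\boldsymbol\phi)},\qquad g(\lambda)=\prod_{\varepsilon_\ell=1}g_\ell(\lambda)^{n_\ell}\prod_{\varepsilon_\ell=-1}\overline{g_\ell(\bar\lambda)}^{\,n_\ell}.\tag{12}$$
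Then $g(0)=1$, and on the real axis $|g|$ does not depend on the signs.

**Proposition 2.** *At a stable point, $|g'(0)|\le Cns^2$ and $|g''(0)|\le Cn^2s$.*

*Proof:* See Appendix D. ∎

*Proof of (3):* Let $\boldsymbol t$ be stable. Direct differentiation gives
$$g_\ell'(0)=\mathrm i\chi\,\boldsymbol b_\ell^T\boldsymbol\psi,\qquad(\log g_\ell)''(0)=\chi^2\Big((\boldsymbol b_\ell^T\boldsymbol\psi)^2-\sum_{x\in E_s}b_{\ell x}\Big).\tag{13}$$

First take the signs $\varepsilon_\ell^*$ and the second direction on $E_s$. Conjugation reverses the imaginary part of $g_\ell'(0)$, so
$$\chi\sum_{x\in E_s}\Big|\sum_\ell\varepsilon_\ell^*n_\ell\operatorname{Re}b_{\ell x}\Big|=\operatorname{Im}g'(0)\le Cns^2.$$
Sum over the layers and use (9). The triangle inequality in $\mathbb R^M$ then gives
$$\sum_\ell n_\ell^2\|\operatorname{Re}\boldsymbol b_\ell\|_1^2\le W^2\le Cn^2.\tag{14}$$

Next take all signs positive and the third direction. Proposition 2 gives $|(\log g)''(0)|\le Cn^2s$. By (10) and (13),
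$$\sum_\ell n_\ell\sum_{x\in E_s}\operatorname{Re}\big[b_{\ell x}^2\big]\ge\sum_\ell n_\ell\sum_{x\in E_s}\operatorname{Re}b_{\ell x}-Cn^2s.$$
Since $\sum_xb_{\ell x}=1$, summing over the layers yields $\sum_{\ell,x}n_\ell\operatorname{Re}[b_{\ell x}^2]\ge-Cn^2$. The identity $|b|^2=2(\operatorname{Re}b)^2-\operatorname{Re}[b^2]$ and (14) now give
$$\sum_\ell n_\ell\|\boldsymbol b_\ell\|_2^2\le Cn^2.\tag{15}$$

If $\ell$ has property (a) of Lemma 1, the choice $\gamma=|h_\ell(\boldsymbol\phi)|/h_\ell(\boldsymbol\phi)$ gives $|h_\ell(\boldsymbol\phi)|^{-2}\le4\chi^{-2}\|\operatorname{Re}\boldsymbol b_\ell\|_1^2$. If it has property (b), then $|h_\ell(\boldsymbol\phi)|^{-2}\le n_\ell\|\boldsymbol b_\ell\|_2^2$. Hence (14) and (15) imply
$$\sum_\ell|h_\ell(\boldsymbol\phi)|^{-2}\le Cn^2\le CM^2.\qquad∎$$

### E. Computational Cost

Start at $\boldsymbol t=\boldsymbol0$. Construct the tests and evaluate $J$ on a grid of their parameters $\lambda$ and $\gamma$. Move to a grid point if it increases $J$ by more than $\tau/2$, and stop otherwise. Since $J(\boldsymbol0)\ge\log\tau-1$ and $J\le C$, there are $O(\tau^{-1}\log(1/\tau))$ moves.

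An inverse-polynomial mesh ensures that the last point is stable. Indeed, suppose a test point $\boldsymbol t'$ improves $J$ by more than $\tau$. Then $B(\boldsymbol t')\le C+\log(1/\tau)$. Because $w_x\ge1/(2P+2)$, the gradient of $B$ is polynomially bounded on a neighborhood of $\boldsymbol t'$ of inverse-polynomial radius. By (5), $u\circ\boldsymbol\phi$ is $C\sqrt n/\tau$-Lipschitz on the cube in the maximum norm. The test points are $C$-Lipschitz in their parameters. Some grid point therefore improves $J$ by more than $\tau/2$.

Each iteration examines $O(P+\log(1/\tau))$ curves or surfaces, with at most two real parameters each. All constructions in Appendix A take expected polynomial time. This completes the proof of Theorem 1.

## IV. Node Selection and Weight Selection

Let $\mathcal R_{\rm w}(D)$ and $\mathcal R_{\rm n}(D)$ be the suprema of $\xi_{\rm w}(D)/\xi_0$ and $\xi_{\rm n}(D)/\xi_0$ over all $P$, all channels, and all positive $\beta_{k,j}$. They measure the worst-case cost of sharing one IRS.

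**Theorem 2.** *For arbitrary channels, one can find in expected polynomial time a feasible $\boldsymbol\theta$ with*
$$\frac1K\sum_k\frac{c_k(\boldsymbol\theta)}{c_k^0}\le4C_\kappa KN.\tag{16}$$
*For every integer $0\le D\le K/2$,*
$$\frac N{80}\Big(K+\frac{K^2}{(D+1)^2}\Big)\le\mathcal R_{\rm w}(D)\le\mathcal R_{\rm n}(D)\le\frac{4C_\kappa K^2N}{D+1}.\tag{17}$$

*Proof:* Put $\nu_{k,j}=\beta_{k,j}/(N\|\boldsymbol a_{k,j}\|_1^2c_k^0)$, so that $\sum_j\nu_{k,j}=1$. Apply Theorem 1 to a list containing $\lceil N\nu_{k,j}\rceil$ copies of $\boldsymbol a_{k,j}$. The list has at most $2KN$ entries, so
$$N\sum_k\frac{c_k(\boldsymbol\theta)}{c_k^0}=\sum_{k,j}N\nu_{k,j}\frac{\|\boldsymbol a_{k,j}\|_1^2}{|h_{k,j}(\boldsymbol\theta)|^2}\le4C_\kappa K^2N^2.$$
This is (16). Discard the $D$ nodes with the largest ratios $c_k/c_k^0$. Each remaining ratio is at most $4C_\kappa K^2N/(D+1)$, which proves the upper bound in (17). The middle inequality holds because binary weights are feasible weights.

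For the lower bound we use two examples, both with $\beta_{k,j}=1$ and $M=KN$. Fix any feasible $\boldsymbol\theta$ and $\boldsymbol q$, and write $\xi=\max_kq_k^2c_k(\boldsymbol\theta)$.

*Orthogonal links.* Let the $\boldsymbol a_{k,j}$ be the rows of the $M\times M$ Fourier matrix with unimodular entries. Then $\xi_0=M^{-2}$, and the numbers $e_k=M^{-2}\sum_j|h_{k,j}|^2$ sum to one. The Cauchy–Schwarz inequality gives $c_k\ge N\xi_0/e_k$, and hence
$$K-D=\sum_kq_k\le\sum_k\sqrt{\frac{\xi e_k}{N\xi_0}}\le\sqrt{\frac{K\xi}{N\xi_0}}.$$
Thus $\xi/\xi_0\ge KN/4$. In this example the left side of (3) is always at least $M^2$.

*Two-tap links.* Let $P=1$ and
$$h_{k,j}(\theta)=1-\theta e^{-2\pi\mathrm ik/M}e^{-2\pi\mathrm ij/N}.$$
Then $\xi_0=1/4$. The zeros of these channels are the $M$th roots of unity, and any $K$ consecutive zeros belong to distinct nodes. Put $r=\max\{1,2D\}\le K$. The $r$ zeros nearest to $\theta$ lie within distance $\pi r/M$ of it. Since $\sum_k(1-q_k)=D\le r/2$, one of their nodes has $q_k\ge1/2$. This node has $c_k\ge M^2/(N\pi^2r^2)$, so
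$$\frac\xi{\xi_0}\ge\frac{K^2N}{\pi^2r^2}\ge\frac{K^2N}{40(D+1)^2}.$$
In this example some single term of (3) is always at least $4M^2/\pi^2$.

Averaging the two lower bounds proves (17). ∎

For bounded $D$, both ratios are $\Theta(K^2N)$. The worst-case MSE is then $\Theta(N\xi_0/\mathsf{SNR})$, so adding nodes brings no averaging gain. For $D=\lfloor\alpha K\rfloor$ with fixed $\alpha\in(0,1/2]$, both ratios are $\Theta(KN)$. The worst-case MSE becomes $\Theta(N\xi_0/(K\,\mathsf{SNR}))$. Selection therefore recovers a factor $K$ that phase design alone cannot guarantee.

## V. Convergence on Static Channels

The experiments in [1] show that node selection can perform poorly on static channels, because the same nodes are always excluded. Theorem 1 lets us vary the excluded nodes while keeping the noise of order $N/K$. We combine it with multiplicative weights [17] and inverse-probability weighting, as used for FL scheduling in [18].

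Let $F$ be the global loss, so that $\nabla F=K^{-1}\sum_k\boldsymbol g_k$. The assumptions of [1] imply the following.

**Assumption 1.** *$F$ is $\mu$-strongly convex and $\rho$-smooth, and $\|\boldsymbol g_k\|_2^2\le\gamma_1+\gamma_2\|\nabla F\|_2^2$ for all $k$.*

**Theorem 3.** *Fix the channels and $\alpha\in(0,1/2]$, and put $A=\min_{k,j}\|\boldsymbol a_{k,j}\|_1$. There is a randomized rule that uses one configuration per round, always satisfies (2), and includes each node with probability at least $1-\alpha$. Its gradient estimate is unbiased and satisfies*
$$\mathbb E\|\hat{\boldsymbol g}-\nabla F\|_2^2\le\Gamma\max_k\|\boldsymbol g_k\|_2^2,\qquad\Gamma=2\alpha+\frac{CN}{\alpha K\,\mathsf{SNR}\,A^2}.\tag{18}$$
*Under Assumption 1, use step size $2/(\mu(l+l_0))$ in round $l$, where $l_0=2\rho(1+\Gamma\gamma_2)/\mu$. The expected optimality gap $\Delta_l$ then obeys*
$$\Delta_l\le\frac{\max\{(l_0+1)\Delta_1,\ 2\rho\Gamma\gamma_1/\mu^2\}}{l+l_0}.\tag{19}$$

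*Proof:* See Appendix E. ∎

## VI. Conclusions

We proved that one phase-only IRS can serve $M$ arbitrary links so that the harmonic mean of their gains, each measured against a dedicated IRS, is at least $c/M$. This order is optimal and is attainable in expected polynomial time. It determines the worst-case broadband aggregation error when the discarded weight is bounded or proportional to $K$.

The bounds in (17) do not match between these two regimes. The constant and the running time given by our proof are large, and we have not tested the algorithm numerically. The best constant in (3) remains open.

## Appendix A: The Random and Convex Constructions

*Proof of Lemma 1.* Choose the $\omega_x$ independently and uniformly from $\{e^{\pm\mathrm i\kappa/4}\}$. Define
$$Z_\ell(\boldsymbol z)=\sum_{x:\,a_{\ell x}\ne0}\frac{a_{\ell x}^2z_x^2}{|a_{\ell x}|}.$$
Then $|\mathbb EZ_\ell(\boldsymbol\omega)|\le\cos(\kappa/2)=1-4\chi$, and the variance of $Z_\ell(\boldsymbol\omega)$ is at most $\|\boldsymbol a_\ell\|_2^2$.

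If $|Z_\ell(\boldsymbol\omega)|>1-3\chi$, set $n_\ell=\lceil\|\boldsymbol a_\ell\|_2^{-2}\rceil$, which gives (b). By Chebyshev's inequality, this happens with probability at most $\|\boldsymbol a_\ell\|_2^2/\chi^2$. Otherwise set $n_\ell=1$. Thus $\mathbb En_\ell\le1+\chi^{-2}$, and $n\le2(1+\chi^{-2})M$ with probability at least $1/2$. Repeat until this holds.

If $|Z_\ell(\boldsymbol\omega)|\le1-3\chi$, then $|Z_\ell(\boldsymbol\phi(\boldsymbol t))|\le1-\chi$ throughout the closed cube, since $|\phi_x(\boldsymbol t)^2-\omega_x^2|\le2\chi$. Property (a) follows from
$$\sum_x|\operatorname{Re}(\gamma a_{\ell x}\phi_x)|\ge\sum_{x:\,a_{\ell x}\ne0}\frac{(\operatorname{Re}(\gamma a_{\ell x}\phi_x))^2}{|a_{\ell x}|}=\frac{1+\operatorname{Re}(\gamma^2Z_\ell(\boldsymbol\phi))}2.\qquad∎$$

*Proof of Lemma 2.* Maximize the concave function $\sum_\ell p_\ell\log(\boldsymbol a_\ell^T\boldsymbol X\bar{\boldsymbol a}_\ell)$ over $\boldsymbol X\succeq0$ with $X_{xx}\le1$. Denote the quadratic forms at a maximizer by $\sigma_{*\ell}^2>0$, and put $\boldsymbol Y_*=\sum_\ell p_\ell\bar{\boldsymbol a}_\ell\boldsymbol a_\ell^T/\sigma_{*\ell}^2$. First-order optimality gives $\operatorname{Tr}(\boldsymbol Y_*\boldsymbol X')\le1$ for all feasible $\boldsymbol X'$.

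Compute a feasible $\boldsymbol X$ whose value is within $1/(10n)$ of the optimum. The ratios $y_\ell=\sigma_\ell^2/\sigma_{*\ell}^2$ satisfy
$$\sum_\ell p_\ell(y_\ell-1-\log y_\ell)\le\frac1{10n}.$$
Every summand is nonnegative and $p_\ell\ge1/n$, so $y_\ell\ge1/2$. Therefore $\boldsymbol Y:=\sum_\ell p_\ell\bar{\boldsymbol a}_\ell\boldsymbol a_\ell^T/\sigma_\ell^2\preceq2\boldsymbol Y_*$.

Semidefinite duality, with strictly feasible point $\boldsymbol I/2$, gives
$$\min\Big\{\sum_xw_x':\operatorname{diag}\boldsymbol w'\succeq\boldsymbol Y\Big\}=\max_{\boldsymbol X'}\operatorname{Tr}(\boldsymbol Y\boldsymbol X')\le2.$$
Compute a feasible $\boldsymbol w'$ with sum at most $4$, and increase it until the sum is $4$. Then $w_x=w_x'/8+1/(2P+2)$ satisfies (5). Both convex programs are solvable to the stated accuracy in polynomial time by interior-point methods [20]. ∎

*Construction of (7).* Draw $\boldsymbol G\sim\mathcal{CN}(\boldsymbol0,\boldsymbol X)$. Let $\boldsymbol G'$ be obtained by setting to zero the entries of modulus greater than $T=32/\sqrt{\Pi_\eta}$. Since $\mathbb E|G_x|^4\le2$, we have $\mathbb E\|\boldsymbol G-\boldsymbol G'\|_w^2\le2/T^2$. By (5),
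$$\sum_\ell p_\ell\Pr\{|h_\ell(\boldsymbol G-\boldsymbol G')|>\sigma_\ell/4\}\le256/T^2=\Pi_\eta/4.$$
Also, $\Pr\{|h_\ell(\boldsymbol G)|\ge\sigma_\ell/2\}=e^{-1/4}>3/4$. Hence $p\{\ell\in S_\eta:|h_\ell(\boldsymbol G')|\ge\sigma_\ell/4\}$ has mean at least $\Pi_\eta/2$. It never exceeds $\Pi_\eta$, so it is at least $\Pi_\eta/4$ with probability at least $1/3$. On this event, $\boldsymbol v=4e\eta\boldsymbol G'$ satisfies (7). Repeat until it occurs.

*Construction of (9) and (10).* For independent uniform signs, the norm in (9) has mean at least $W/\sqrt3$ by Khintchine's inequality. Its second moment is at most $W^2$ by Minkowski's inequality. By the Paley–Zygmund inequality, (9) holds with probability at least $(1/\sqrt3-1/2)^2$, so repeated sampling finds it. The right side of (10) is the mean of the left side over uniform signs on $E_s$. Fixing the signs one at a time by conditional expectation gives (10).

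## Appendix B: Two Bounds for Subharmonic Functions

**Lemma 3.** *Let $f$ be subharmonic on $\mathbb C$, with $f\le H$ on the closed unit disc, where $H\ge0$.*

*(a) If a point $\lambda_0$ and a nondegenerate closed segment $I$ lie in the open disc, then $f(\lambda_0)\le\varpi\max_If+(1-\varpi)H$, where $\varpi\in(0,1]$ depends only on $\lambda_0$ and $I$.*

*(b) If $f(\lambda)\le H'\lambda+H(\lambda^2+\delta^2)$ on $[-1,1]$, with real $|H'|\le H$, then $f(\lambda)\le H(\delta^2+8|\lambda|)$ on the closed disc.*

*Proof:* Part (a) is the two-constants theorem [16, Sec. 4.3], with $\varpi$ the harmonic measure of $I$.

For (b), let $m(\lambda)=\frac2\pi\arg\frac{1+\lambda}{1-\lambda}$ on the upper half-disc. This function is harmonic, equals one on the open semicircle, and satisfies $0\le m(\lambda)\le\frac4\pi\arcsin|\lambda|\le2|\lambda|$. The harmonic function
$$H'\operatorname{Re}\lambda+H\operatorname{Re}(\lambda^2)+H\delta^2+3Hm(\lambda)$$
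dominates $f$ at the boundary, and hence inside. It is at most $H(\delta^2+8|\lambda|)$. The lower half-disc is treated in the same way. ∎

We apply the lemma to other discs by rescaling.

## Appendix C: Proof of Proposition 1

Put $U=1+\max\{0,-u(\boldsymbol\phi)\}$.

*Step 1: perturbations off the torus.* We claim that every $\boldsymbol v$ chosen in T2 satisfies
$$u(\boldsymbol\phi+\gamma\boldsymbol v)\le u(\boldsymbol\phi)+CU\|\boldsymbol v\|_\infty^{1/2}+\tau\qquad(|\gamma|=1).\tag{20}$$
If $\|\boldsymbol v\|_\infty>\chi/8$, this follows from (6).

Otherwise, $\|\boldsymbol\zeta\|_\infty\le2\|\boldsymbol v\|_\infty/\chi=\delta^2/4$. For real $|\lambda|\le1$,
$$\Big\|\operatorname{Re}\boldsymbol\zeta+\frac\lambda\delta\operatorname{Im}\boldsymbol\zeta\Big\|_\infty\le\frac{\delta^2}4\sqrt{1+\lambda^2/\delta^2}\le\frac{\lambda^2+\delta^2}4.$$
Thus $\boldsymbol t_\gamma(\lambda)$ is a convex combination of $\boldsymbol t$ and a point of $[-1/2,1/2]^{P+1}$, with weight $(\lambda^2+\delta^2)/2$ on the latter. In particular it lies in the cube, and convexity gives
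$$B(\boldsymbol t_\gamma(\lambda))\le B(\boldsymbol t)+C(\lambda^2+\delta^2).$$

Extend (8) polynomially to complex $\lambda$, and let
$$f(\lambda)=u(\boldsymbol\phi(\boldsymbol t_\gamma(\lambda)))-u(\boldsymbol\phi)-\tau.$$
Stability gives $f(\lambda)\le C(\lambda^2+\delta^2)$ on $[-1,1]$. On the unit disc, $\|\boldsymbol t_\gamma(\lambda)\|_\infty\le3$, so (6) gives $f\le CU$. By Lemma 3(b), $f(\mathrm i\delta)\le CU\delta$. Since $\boldsymbol t_\gamma(\mathrm i\delta)=\boldsymbol t+\boldsymbol\zeta$ and $\boldsymbol\phi(\boldsymbol t+\boldsymbol\zeta)=\boldsymbol\phi+\gamma\boldsymbol v$, this proves (20).

*Step 2: deep fades are rare.* By Jensen's formula, the mean of $\log|z+\gamma z'|$ over $|\gamma|=1$ is $\log\max\{|z|,|z'|\}$. Hence the mean of $\log H_\ell(\boldsymbol\phi+\gamma\boldsymbol v)$ is at least
$$\log\max\{H_\ell(\boldsymbol\phi),\,|h_\ell(\boldsymbol v)|/\sigma_\ell\}.$$
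On average, therefore, no $\log H_\ell$ decreases, and each one counted in (7) increases by at least one. Averaging (20) gives
$$\Pi_\eta/4\le CU\eta^{1/2}\Pi_\eta^{-1/4}+\tau.$$
If $\Pi_\eta>0$, then $\tau\le1/(8n)\le\Pi_\eta/8$. Consequently
$$\Pi_\eta\le C(U^2\eta)^{2/5}.$$
By monotonicity this extends from powers of two to all $\eta\in[\tau,1]$. It is trivial for $\eta<\tau$ and for $\eta>1$. Therefore
$$U-1\le\int_0^\infty\Pi_{e^{-y}}\,dy\le\int_0^\infty\min\{1,C(U^2e^{-y})^{2/5}\}\,dy\le2\log U+C.$$
It follows that $U\le C$, and so
$$\Pi_\eta\le C_1\eta^{2/5}\qquad(\eta>0),\tag{21}$$
where $C_1$ depends only on $\kappa$. Fix $c_0\le1/8$ so that $C_1c_0^{2/5}<1$. Then $\Pi_\tau<1/n$, so $S_\tau$ is empty. Thus $|h_\ell(\boldsymbol\phi)|>\tau\sigma_\ell$ for all $\ell$.

*Step 3: proof of (11).* Since $2/7<2/5$, the tail bound (21) gives $\sum_\ell p_\ell(\sigma_\ell/|h_\ell(\boldsymbol\phi)|)^{2/7}\le C$. By $\log(1+y)\le4y^{1/4}$ and Hölder's inequality, the left side of (11) is at most
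$$4\Big(\sum_\ell p_\ell\frac{|h_\ell(\boldsymbol z)|^2}{\sigma_\ell^2}\Big)^{1/8}\Big(\sum_\ell p_\ell\Big(\frac{\sigma_\ell}{|h_\ell(\boldsymbol\phi)|}\Big)^{2/7}\Big)^{7/8}.$$
Now apply (5).

*Step 4: the barrier.* The subharmonic function $\lambda\mapsto u(\boldsymbol\phi(\lambda\boldsymbol t))$ is at most $C$ for $|\lambda|\le2$, and is at least $-C$ at $\lambda=1$. By Lemma 3(a), it is at least $-C$ at some $\lambda\in[0,1/2]$. There $B(\lambda\boldsymbol t)\le(4/3)^{24}$. Stability under T1 gives $J(\boldsymbol t)\ge-C$, and (6) gives $B(\boldsymbol t)\le C$. ∎

## Appendix D: Proof of Proposition 2

Write $w(E)=\sum_{x\in E}w_x$. On a nonempty layer $E_s$ we have $s/2<1-t_x^2\le2s$. Since $B(\boldsymbol t)\le C$,
$$n\tau\le\frac1{2P+2}\le w(E_s)\le Cs^{24}.\tag{22}$$

*Step 1: bounds on a disc and on its diameter.* Let $f=n^{-1}\log|g|$. This function is subharmonic and $f(0)=0$. For complex $|\lambda|\le s/4$, the vector $\boldsymbol z=\boldsymbol\phi(\boldsymbol t+\lambda\boldsymbol\psi)-\boldsymbol\phi$ is supported on $E_s$ and has $\|\boldsymbol z\|_\infty\le1$. Hence $\|\boldsymbol z\|_w^{1/4}\le w(E_s)^{1/8}\le Cs^3$. Applying (11) at $\lambda$ and at $\bar\lambda$ bounds the two products in (12), and gives
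$$f(\lambda)\le Cs^3\qquad(|\lambda|\le s/4).\tag{23}$$

For real $\lambda$ we have $f=\sum_\ell p_\ell\log|g_\ell|$. By Proposition 1, $H_\ell(\boldsymbol\phi)=|h_\ell(\boldsymbol\phi)|/\sigma_\ell$. Stability therefore gives, for real $|\lambda|\le s/4$,
$$f(\lambda)\le u(\boldsymbol\phi(\boldsymbol t+\lambda\boldsymbol\psi))-u(\boldsymbol\phi)\le B(\boldsymbol t+\lambda\boldsymbol\psi)-B(\boldsymbol t)+\tau.\tag{24}$$

*Step 2: layers near the endpoints have small weight.* We claim that
$$w(E_s)\le Cs^{27}.\tag{25}$$
This is trivial for $s=1$. For $s\le1/2$, use the first test direction, which points toward zero. On $E_s$ we have $|t_x|\ge1/2$. For $\lambda\in[s/16,s/8]$, it follows that
$$1-(|t_x|-\lambda)^2\ge1-t_x^2+\lambda/2\ge\tfrac{65}{64}(1-t_x^2).$$
By (24), $f\le\tau-c\,w(E_s)s^{-24}$ on this segment. Apply Lemma 3(a) on the disc of radius $s/4$, using (23) and $f(0)=0$. The rescaled configuration does not depend on $s$. We obtain $w(E_s)s^{-24}\le C(s^3+\tau)$, and (22) gives (25).

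*Step 3: derivatives at zero.* Now let $\boldsymbol\psi$ be any of the three directions. For real $|\lambda|\le s/4$, the moving coordinates stay at distance at least $s/4$ from $\pm1$. By (25), the first two derivatives of $\lambda\mapsto B(\boldsymbol t+\lambda\boldsymbol\psi)$ are bounded in modulus by
$$Cw(E_s)s^{-25}\le Cs^2\qquad\text{and}\qquad Cw(E_s)s^{-26}\le Cs.$$
By Taylor's formula, (23) and (24), the function $\lambda\mapsto f(s\lambda/4)-\tau$ satisfies the hypotheses of Lemma 3(b) with $H=Cs^3$ and $\delta=0$. Thus
$$f(\lambda)\le\tau+Cs^2|\lambda|\qquad(|\lambda|\le s/4).$$

On the circle of radius $r=s/(4n)$, this and (22) give $\log|g|\le Cs^3$. Since $s\le1$, we get $\operatorname{Re}g-1\le Cs^3$ there. Carathéodory's coefficient inequality states that
$$\frac{|g^{(m)}(0)|}{m!}\,r^m\le2\max_{|\lambda|=r}\operatorname{Re}\big(g(\lambda)-g(0)\big)\qquad(m\ge1).$$
Taking $m=1,2$ gives $|g'(0)|\le Cns^2$ and $|g''(0)|\le Cn^2s$. ∎

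## Appendix E: Proof of Theorem 3

Index the $M=KN$ links by $\ell$, and put $Y_\ell(\boldsymbol\theta)=\|\boldsymbol a_\ell\|_1^2/|h_\ell(\boldsymbol\theta)|^2$ and $V=4C_\kappa M^2$. For a positive probability vector $\boldsymbol\nu$, Theorem 1 with multiplicities $\lceil M\nu_\ell\rceil$ gives a configuration with
$$\max_\ell Y_\ell\le V,\qquad\sum_\ell\nu_\ell Y_\ell\le V/M.$$

Construct $T=\lceil M\log(2M)\rceil$ configurations in succession. At each step, take $\nu_\ell$ proportional to $e^{y_\ell/V}$, where $y_\ell$ is the sum of $Y_\ell$ over the earlier configurations. Since $e^y\le1+2y$ on $[0,1]$, each step multiplies $\sum_\ell e^{y_\ell/V}$ by at most $1+2/M$. At the end, $y_\ell/V\le\log M+2T/M\le3T/M$. A uniformly chosen configuration from this list therefore satisfies $\mathbb EY_\ell\le12C_\kappa M$ for every link.

In each round, draw $\boldsymbol\theta$ independently from the list and set $|m_j|^2=\xi:=12C_\kappa M\xi_0/\alpha$. By Markov's inequality,
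$$\pi_k:=\Pr\{c_k(\boldsymbol\theta)\le\xi\}\ge1-\alpha.$$
The server can compute $\pi_k$ from the list and the current $\beta_{k,j}$. Set $q_k=(1-\alpha)/\pi_k$ if $c_k(\boldsymbol\theta)\le\xi$, and $q_k=0$ otherwise. Then $q_k\in[0,1]$ and (2) holds.

The server restores the weighted means, takes real parts, and divides by $(1-\alpha)K$. Each variable $q_k/(1-\alpha)$ has mean one and variance $\pi_k^{-1}-1\le2\alpha$. The estimate is therefore unbiased. By Minkowski's inequality, selection contributes at most $2\alpha\max_k\|\boldsymbol g_k\|_2^2$ to its variance. The independent channel noise contributes at most $4d\xi/(K^2\mathsf{SNR})$. By (1), $d\xi_0\le A^{-2}\max_k\|\boldsymbol g_k\|_2^2$. This proves (18).

The rest is the standard stochastic gradient recursion [19]. The step sizes are at most $1/(\rho(1+\Gamma\gamma_2))$, so (18) and Assumption 1 give
$$\Delta_{l+1}\le\Big(1-\frac2{l+l_0}\Big)\Delta_l+\frac{2\rho\Gamma\gamma_1}{\mu^2(l+l_0)^2}.$$
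Induction on $l$ yields (19). ∎

## References

[1] D. Zhang, M. Xiao, Z. Pang, L. Wang, and H. V. Poor, "IRS assisted federated learning: A broadband over-the-air aggregation approach," arXiv:2310.07405, 2023.

[2] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 19, 2020.

[3] Z. Wang et al., "Federated learning via intelligent reflecting surface," arXiv:2011.05051, 2020.

[4] W. Fang et al., "Over-the-air computation via reconfigurable intelligent surface," arXiv:2105.05113, 2021.

[5] G. Chen et al., "Intelligent reflecting surface aided AirComp: Multi-timescale design and performance analysis," arXiv:2405.05549, 2024.

[6] E. Björnson et al., "Reconfigurable intelligent surfaces: A signal processing perspective with wireless applications," arXiv:2102.00742, 2021.

[7] G. Ambrus, K. M. Ball, and T. Erdélyi, "Chebyshev constants for the unit circle," *Bull. London Math. Soc.*, vol. 45, 2013.

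[8] Á. D. Martínez and O. Ortega-Moreno, "Polarization problems and Coxeter systems," arXiv:2605.28744, 2026.

[9] D. Galicer, O. Ortega-Moreno, and D. Pinasco, "Strong polarization and entropy," arXiv:2606.02567, 2026.

[10] G. Ambrus, "An elementary solution of the polarization problem," arXiv:2609.31124, 2026.

[11] K. M. Ball, "The complex plank problem," *Bull. London Math. Soc.*, vol. 33, pp. 433–442, 2001.

[12] K. M. Ball, "The plank problem for symmetric bodies," *Invent. Math.*, vol. 104, pp. 535–543, 1991.

[13] F. L. Nazarov, "The Bang solution of the coefficient problem," *St. Petersburg Math. J.*, vol. 9, 1998.

[14] O. Ortega-Moreno, "The complex plank problem, revisited," arXiv:2111.03961, 2021.

[15] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, 2012.

[16] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

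[17] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory Comput.*, vol. 8, 2012.

[18] J. Ren et al., "Scheduling for cellular federated edge learning with importance and channel awareness," *IEEE Trans. Wireless Commun.*, vol. 19, 2020.

[19] L. Bottou, F. E. Curtis, and J. Nocedal, "Optimization methods for large-scale machine learning," *SIAM Rev.*, vol. 60, 2018.

[20] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
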